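# Testing Junta Truncation Requires Finding a Relevant Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Nadimpalli studied how many samples are needed to tell the uniform distribution on $\{0,1\}^n$ from its truncation by a $k$-junta, and suggested that a tester must in effect learn the relevant variables. We ask whether a statement of this kind holds for *every* class of juntas.

For every permutation-closed class of $k$-juntas with $k\le n^{1/2-\Omega(1)}$, we show that testing truncation and finding a relevant variable have the same sample complexity up to a constant factor. For $k=n^{o(1)}$ the factor is $1+o(1)$, and the two tasks share a sharp threshold. Both conditions on $k$ are needed. For the copies of a single function $f$, the threshold is $\log n/\rho(f)$, where $\rho(f)$ is the largest entropy deficit per coordinate of a marginal of a random satisfying assignment. The main tool is a sampling lemma for blockwise min-entropy.

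## 1 Introduction

Noticing that data has been truncated can be much easier than describing the truncation. For monotone and convex truncating sets, detection takes polynomially many samples, far fewer than learning does [RS09, DNS23]. Juntas appear to behave differently. He and Nadimpalli [HN23] gave two testers for truncation by a $k$-junta, both of which search over candidate sets of variables. They read their lower bound as evidence that any tester has to learn the relevant variables.

This evidence concerns the worst case over all $k$-juntas. Suppose instead that the junta is known to be monotone, or a small decision tree, or a copy of one fixed function. Testing may then be exponentially cheaper, and one might hope for an aggregate statistic that detects the truncation without pointing at any variable. This leads to our question:

> *Is there any class of juntas for which truncation can be detected with substantially fewer samples than are needed to name a single relevant variable?*

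One cannot ask for all of the relevant variables here. Truncation by a copy of $x_1\wedge(x_2\oplus\cdots\oplus x_k)$ is visible after $O(\log n)$ samples. However, each sample carries at most two bits of information about the copy, so by Fano's inequality identifying all its variables takes $\Omega(\log\binom nk)$ samples.

**Notation.** Let $\mathcal F$ be any nonempty set of non-constant functions $f:\{0,1\}^k\to\{0,1\}$. Write $\mathcal U_n$ for the uniform distribution on $\{0,1\}^n$, $P_f$ for the uniform distribution on $f^{-1}(1)$, and $\mathrm{vol}(f):=2^{-k}|f^{-1}(1)|$. For an injection $\sigma:[k]\to[n]$, let $\mathcal D_{f,\sigma}$ be $\mathcal U_n$ conditioned on $f(x_{\sigma(1)},\dots,x_{\sigma(k)})=1$, and put
$$\mathcal J_n(\mathcal F):=\{\mathcal D_{f,\sigma}: f\in\mathcal F,\ \sigma:[k]\to[n]\text{ injective}\}.$$
The variable $\sigma(i)$ is *relevant* if $f$ depends on its $i$-th input. We compare two sample complexities, each with success probability $99/100$ on every input distribution:

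- $\mathrm{Test}_n(\mathcal F)$, for deciding whether $\mathcal D=\mathcal U_n$ or $\mathcal D\in\mathcal J_n(\mathcal F)$; and
- $\mathrm{Find}_n(\mathcal F)$, for outputting one relevant variable of $\mathcal D\in\mathcal J_n(\mathcal F)$.

Logarithms and entropies are natural unless a base is shown.

### 1.1 Our Results

We place both problems between an easier task and a harder one. Fix $0<\alpha\le 1/100$.

Let $\mathrm{Weak}^\alpha_n(\mathcal F)$ be the least number of samples with which some algorithm achieves *at least one* of the following:

- for every $\mathcal D\in\mathcal J_n(\mathcal F)$, its probability of saying "truncated" under $\mathcal D$ exceeds that under $\mathcal U_n$ by at least $\alpha$ (it has *advantage* $\alpha$);
- for every $\mathcal D\in\mathcal J_n(\mathcal F)$, it outputs one variable, which is relevant with probability at least $\alpha$.

Let $\mathrm{Strong}^\alpha_n(\mathcal F)$ be the least number of samples with which some algorithm, outputting a subset of $[n]$, achieves *both* of the following:

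- under $\mathcal U_n$, the output is empty with probability at least $1-\alpha$;
- under every $\mathcal D\in\mathcal J_n(\mathcal F)$, the output is a nonempty set of relevant variables with probability at least $1-\alpha$.

Both $\mathrm{Test}_n$ and $\mathrm{Find}_n$ lie between $\mathrm{Weak}^\alpha_n$ and $\mathrm{Strong}^\alpha_n$.

#### 1.1.1 Upper Bound

Our main result bounds the harder task in terms of the easier one, even when the harder task is posed in a larger dimension.

**Theorem 1.** *For each $\gamma\in(0,1/2)$ there is a constant $C(\gamma)$, with $C(\gamma)=1+O(\sqrt\gamma)$ as $\gamma\to0$, such that the following holds. For all $n\ge n_0(\alpha,\gamma)$, all $k\le n^\gamma$, every class $\mathcal F$, and every $m\ge n$,*
$$\mathrm{Strong}^\alpha_m(\mathcal F)\le C(\gamma)\cdot\frac{\log m}{\log n}\cdot\mathrm{Weak}^\alpha_n(\mathcal F).$$

Neither constant depends on $\mathcal F$, and $C(\gamma)$ does not depend on $\alpha$. Taking $m=n$ answers our question.

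**Corollary 2.** *Let $\mathcal F=\mathcal F_n$ be any sequence of classes of functions of $k=k(n)$ variables.*

1. *If $k\le n^{1/2-\Omega(1)}$, then $\mathrm{Find}_n(\mathcal F)=\Theta(\mathrm{Test}_n(\mathcal F))$.*
2. *Suppose $k=n^{o(1)}$, and fix $\zeta>0$. With $(1-\zeta)\mathrm{Test}_n(\mathcal F)$ samples, the best worst-case advantage and the best worst-case probability of naming a relevant variable are both $o(1)$. With $(1+\zeta)\mathrm{Test}_n(\mathcal F)$ samples, one algorithm solves both problems with error $o(1)$.*

The proof uses the notion of a *spread* distribution on $T\times k$ matrices, in which every set $A$ of columns has min-entropy deficit at most $\lambda|A|$. It has three steps.

1. If the strong task is impossible in dimension $m$, then under some prior on $\mathcal F$ the junta's columns are nearly spread, with $\lambda\approx\log m+2\log k$ (Proposition 9).
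2. Keeping a random fraction of the rows shrinks $\lambda$ roughly in proportion (Lemma 12).
3. If the columns are nearly spread with $\lambda$ somewhat below $\log n-2\log k$, then the weak task is impossible in dimension $n$ (Lemma 11).

#### 1.1.2 Lower Bounds

For a single function, the method gives a lower bound that is tight in the leading constant. With $x\sim P_f$, define
$$\rho(f):=\max_{\emptyset\ne A\subseteq[k]}\frac{|A|\log 2-H(x_A)}{|A|}\in(0,\log 2].$$

**Theorem 3.** *For $\gamma\in(0,1/2)$, $n\ge n_0(\alpha,\gamma)$, $k\le n^\gamma$ and every non-constant $f:\{0,1\}^k\to\{0,1\}$,*
$$\frac1{C(\gamma)}\cdot\frac{\log n}{\rho(f)}\le\mathrm{Weak}^\alpha_n(\{f\})\le\mathrm{Strong}^\alpha_n(\{f\})\le(1+3\gamma)\frac{\log n}{\rho(f)}.$$

Call $f$ *transitive* if it is invariant under a transitive group of permutations of its inputs, as parity, majority and tribes are. For these functions the suggestion of [HN23] holds almost literally. Just above the testing threshold, searching for a consistent junta recovers nearly all the variables.

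**Corollary 4.** *Let $f$ be transitive and non-constant, let $k=n^{o(1)}$, and put $T^*:=k\log n/\log(1/\mathrm{vol}(f))$. Then $\mathrm{Test}_n(\{f\})=(1+o(1))T^*$. Moreover, fix $\zeta\in(0,1)$ and draw $\lceil(1+\zeta)T^*\rceil$ samples from $\mathcal D_{f,\sigma}$. With probability $1-o(1)$, every copy of $f$ satisfied by all the samples shares at least $(1-\zeta)k$ variables with the true copy.*

Finally, conjunctions show that both hypotheses of Corollary 2 are needed.

**Proposition 5.** *If $\mathcal F=\{x_1\wedge\cdots\wedge x_k\}$ and $k\le n/2$, then*
$$\mathrm{Test}_n(\mathcal F)\le\max\{0,\log_2(n/k^2)\}+O(1)\qquad\text{and}\qquad\mathrm{Find}_n(\mathcal F)\ge\log_2(n/k)-O(1).$$

Thus the ratio $\mathrm{Find}_n/\mathrm{Test}_n$ is unbounded at $k=n^{1/2-o(1)}$. At $k=\lfloor n^\gamma\rfloor$ with $\gamma<1/2$, it is at least $\frac{1-\gamma}{1-2\gamma}-o(1)$.

**Remark.** Our results concern sample complexity only, and the algorithms are not efficient. The proofs of Theorems 1 and 3 never use that $P_f$ is uniform on its support. They apply to any finite family of non-uniform distributions on $\{0,1\}^k$, and so to junta distributions as well as truncations.

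### 1.2 Related Work

Testing truncation is studied in [RS09, DNS23, DLNS24, HN23]. The work closest to ours is that of Beretta, Harms and Koch [BHK25]. For juntas of volume at most $1-\varepsilon$, with $\varepsilon$ a small constant, they prove the tight lower bound $\Omega\big(\sqrt{2^k\log\binom nk}+\log\binom nk\big)$ for the problem of [HN23]. They also show that distribution-free junta testing and feature selection have the same sample complexity up to constants, by determining both.

Feature selection asks for more than one variable, but that equivalence is for the class of all $k$-juntas. Theorem 1 applies to every subclass, including those whose complexity is unknown, and it controls the leading constant. Hybrid arguments also turn distinguishers into algorithms that find a relevant variable [Blu03, LQ25]. They are efficient, but they rerun the distinguisher many times and so do not preserve the sample size.

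Theorem 3 has two close relatives. Scarlett and Cevher [SC17] express thresholds for support recovery through information quantities of subsets of the support, in models that are symmetric in the relevant variables. Lee, Pernice, Rajaraman and Zadik [LPRZ25] show that the densest part of a sufficiently dense planted subgraph is the first to become recoverable. They also use spread measures to obtain constant-factor minimax bounds for planted monotone properties. For all-or-nothing transitions in other models, see [RXZ19, MNSSZ23]. The role of $k=\sqrt n$ is familiar from sparse mixture detection [DJ04].

Several of our ingredients are borrowed. Our notion of spread is the blockwise density of [GLMWZ16]. Lemma 11 is a truncated second-moment computation of a standard kind [ABDL10, MNSZ22]. Lemma 12 extends the sampling lemma of Nisan and Zuckerman [NZ96] and Vadhan [Vad04], which treats one column; a version for block sources appears in [DR24]. The sorting step in its proof comes from Edmonds's greedy algorithm [Edm70]. To our knowledge, Lemma 12 and Theorem 1 are new.

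## 2 Preliminaries

We arrange samples as the rows of a matrix $X$. For a set $A$ of columns, $X_A$ is the corresponding submatrix. For an injection $\tau$ from $A\subseteq[k]$ to the columns of $X$, the matrix $X_\tau$ has column $\tau(i)$ of $X$ as its column $i$.

A *prior* is a distribution $\nu$ on $\mathcal F$. We write $\mu_\nu^T:=\mathbb E_{f\sim\nu}[P_f^{\otimes T}]$ for the resulting distribution on $\{0,1\}^{T\times k}$.

**Definition 6.** For a measure $\mu$ on $\{0,1\}^{T\times k}$ of total mass at most one and a set $A\subseteq[k]$, let
$$L_A(X):=2^{T|A|}\,\mu\{Y:Y_A=X_A\},$$
which depends only on $X_A$. The *level* of $X$ is
$$\phi(X):=\max_{A\neq\emptyset}\frac{\log L_A(X)}{|A|}.$$
For $\lambda\ge0$, we call $\mu$ *$\lambda$-spread* if $L_A\le e^{\lambda|A|}$ everywhere, for every $A$. A probability distribution is *$(\lambda,\xi)$-spread* if it is pointwise at least some $\lambda$-spread measure of mass at least $1-\xi$.

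We use the following immediate properties without comment.

- Averaging $L_A$ over uniformly random columns in $A\setminus B$ gives $L_B$, for $B\subseteq A$.
- The restriction of $\mu$ to $\{\phi\le\lambda\}$ is $\lambda$-spread.
- Deleting a fixed set of rows preserves spreadness.
- If $\mu$ is $\lambda$-spread, $K\ge1$, and $\mu'\le K\mu$ has mass at most one, then $\mu'$ is $(\lambda+\log K)$-spread.

**Fact 7.** *If a finitely supported random variable satisfies $y\le1$ and $\mathbb E[e^{-y}]\le1$, then $\mathbb E[y^2]\le3\,\mathbb E[y]$.*

This follows from $e^{-y}\ge1-y+y^2/3$ for $y\le1$. We also use the minimax theorem for bilinear games on polytopes, and three standard inequalities.

- **Ville.** A nonnegative supermartingale started at $1$ ever reaches $y$ with probability at most $1/y$.
- **Efron–Stein** [BLM13, Theorem 3.1]. If $Z$ is a function of independent variables and $Z_i$ is any function of all but the $i$-th, then $\mathrm{Var}[Z]\le\sum_i\mathbb E[(Z-Z_i)^2]$.
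- **Maclaurin.** For $a_1,\dots,a_N\ge0$ and a uniform $T$-subset $J\subseteq[N]$, we have $\mathbb E\prod_{t\in J}a_t\le(\frac1N\sum_ta_t)^T$.

## 3 Upper Bounds

In Section 3.1 we give an algorithm that succeeds when the level of the junta's columns is large. In Section 3.2 we deduce that a spread prior is the only obstruction to the strong task. Throughout this section the dimension is $m$, and
$$\theta:=4km/\alpha,\qquad\Lambda:=\log\theta.$$

### 3.1 Finding Relevant Variables via Gibbs Sampling

The testers of [HN23] scan over sets of $k$ variables. Ours considers partial placements of every size and charges a factor $\theta$ for each variable used.

> **Algorithm 1: Gibbs-Locator**
>
> **Input:** A prior $\nu$ and a sample matrix $X\in\{0,1\}^{t\times m}$.
>
> **Output:** A subset of $[m]$.
>
> 1. For each $A\subseteq[k]$ and each injection $\tau:A\to[m]$, set $W(\tau):=\theta^{-|A|}L_A(X_\tau)$, where $L_A$ is defined from $\mu_\nu^t$. The empty map has weight $1$. Let $Z:=\sum_\tau W(\tau)$.
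> 2. If $Z<2$, output $\emptyset$.
> 3. Otherwise, draw a nonempty $\tau$ with probability $W(\tau)/(Z-1)$ and output its image.

**Proposition 8.** *Gibbs-Locator has the following guarantee, where $\phi$ is the level for $\mu^t_\nu$.*

- *Under $\mathcal U_m$, it outputs $\emptyset$ with probability at least $1-\alpha/2$.*
- *Under $\mathcal D_{f,\sigma}$, it fails to output a nonempty set of relevant variables with probability at most $\alpha/2+P_f^{\otimes t}\{\phi<\Lambda\}$.*

*Proof.* Let $R$ be the set of relevant variables, with $R=\emptyset$ under $\mathcal U_m$. The columns outside $R$ are uniform and independent of $X_R$. Let $Z_R\ge1$ be the total weight of the maps whose image lies in $R$.

Suppose $\tau$ sends exactly $j$ elements outside $R$, and let $\tau_0$ be its restriction to $\tau^{-1}(R)$. Then $\mathbb E[W(\tau)\mid X_R]=\theta^{-j}W(\tau_0)$. Each $\tau_0$ has at most $\binom kjm^j$ such extensions, so
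$$\mathbb E[Z\mid X_R]\le(1+m/\theta)^kZ_R\le e^{\alpha/4}Z_R.$$
By Jensen's inequality, $\mathbb E[Z_R/Z]\ge e^{-\alpha/4}\ge1-\alpha/4$. The probability that the output is not contained in $R$ is therefore
$$\mathbb E\Big[\mathbf 1\{Z\ge2\}\frac{Z-Z_R}{Z-1}\Big]\le2\,\mathbb E\Big[1-\frac{Z_R}Z\Big]\le\frac\alpha2.$$

This proves the first item. For the second, note that $X_\sigma\sim P_f^{\otimes t}$. If $\phi(X_\sigma)\ge\Lambda$, then some nonempty restriction of $\sigma$ has weight at least $1$. In that case $Z\ge2$ and the output is nonempty. ∎

*Proof of the upper bound in Theorem 3.* Take $m=n$, let $\nu$ be the point mass at $f$, and let $t:=\lceil(1+2\gamma)\log n/\rho(f)\rceil$. If $A$ attains $\rho(f)$, then $\log L_A/|A|$ is a sum of $t$ independent copies of
$$y:=\frac1{|A|}\log\big(2^{|A|}P_f\{x':x'_A=x_A\}\big),\qquad x\sim P_f.$$
We have $\mathbb E[y]=\rho(f)$, $y\le\log2$, and $\mathbb E[e^{-y}]\le\mathbb E[e^{-|A|y}]^{1/|A|}\le1$. By Fact 7, the sum has variance at most $3t\rho(f)=O(\log n)$.

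Its mean is at least $(1+2\gamma)\log n$, whereas $\Lambda\le(1+\gamma)\log n+\log(4/\alpha)$. For large $n$, Chebyshev's inequality gives $\Pr[\phi<\Lambda]\le\alpha/2$, and also $t\le(1+3\gamma)\log n/\rho(f)$. Now apply Proposition 8. ∎

### 3.2 From Failure to a Spread Prior

**Proposition 9.** *Let $\gamma\in(0,1/2)$, $m\ge m_0(\alpha,\gamma)$, $k\le m^\gamma$ and $N\ge1$. If $\mathrm{Strong}^\alpha_m(\mathcal F)>\lceil(1+\gamma)N\rceil$, then for some prior $\nu'$ the distribution $\mu_{\nu'}^N$ is $\big((1+3\gamma)\log m,\ \alpha/8\big)$-spread.*

Proposition 8 will show that the level is small with probability $\alpha/2$, and we must raise this to $1-\alpha/8$. We do so by proving concentration conditionally on $f$. The level is only approximately increasing in the number of rows, so we first regularize it using a Snell envelope [Sne52].

*Proof.* Put $N':=\lceil(1+\gamma)N\rceil$.

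**Step 1: A hard prior.** Consider the randomized $N'$-sample algorithms that output $\emptyset$ with probability at least $1-\alpha$ under $\mathcal U_m$. They form a polytope, and each fails with probability more than $\alpha$ on some $\mathcal D_{f,\sigma}$. By the minimax theorem, there is a distribution on pairs $(f,\sigma)$ against which each fails with probability more than $\alpha$. Let $\nu$ be its marginal on $f$.

Draw $f\sim\nu$ and then independent rows $x^1,x^2,\dots\sim P_f$. Let $L_{A,t}$ and $\phi_t$ be the values of $L_A$ and $\phi$, defined from $\mu_\nu^t$, on the first $t$ rows. In particular $\phi_0=0$. Proposition 8, applied to the first $t$ samples, gives
$$\Pr[\phi_t<\Lambda]\ge\alpha/2\qquad\text{for all }t\le N'.\tag{1}$$

**Step 2: The level seldom drops by much.** Fix $t$ and $A\ne\emptyset$. In the filtration generated by the columns in $A$ alone, $(L_{A,t}/L_{A,s})_{s\ge t}$ is a nonnegative supermartingale started at $1$.

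If $e^{\phi_t-\phi_s}>y$, then $L_{A,t}/L_{A,s}>y^{|A|}$ for the set $A$ attaining $\phi_t$. Ville's inequality and a union bound over $A$ give
$$\Pr\Big[\sup_{s\ge t}e^{\phi_t-\phi_s}>y\Big]\le\min\{1,(1+1/y)^k-1\}\le\min\{1,2k/y\}.$$
Integrating this tail bound,
$$\mathbb E\Big[\sup_{s\ge t}e^{(\phi_t-\phi_s)/2}\Big]\le3\sqrt k.\tag{2}$$

**Step 3: The envelope.** For $f$ in the support of $\nu$ and a finite sequence $X$ of rows in the support of $P_f$, define
$$S_f^{(0)}(X):=e^{-\phi(X)/2},\qquad S_f^{(j+1)}(X):=\max\Big\{e^{-\phi(X)/2},\ \mathbb E_{x\sim P_f}\,S_f^{(j)}(X,x)\Big\}.$$
These functions increase with $j$. Let $S_f$ be their limit and put $S_t:=S_f(x^1,\dots,x^t)$.

The level is symmetric in the rows. It also satisfies $\phi(X,x)\le\phi(X)+\log2$, because $L_A(X,x)\le2^{|A|}L_A(X)$. By induction on $j$, each $S_f^{(j)}$ is symmetric in the rows and satisfies $S_f^{(j)}(X,x)\ge2^{-1/2}S_f^{(j)}(X)$. The inductive step for the inequality uses $S_f^{(j)}(X,x,x')=S_f^{(j)}(X,x',x)$. Passing to the limit,
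$$S_{t+1}\ge2^{-1/2}S_t,\qquad\mathbb E[S_{t+1}\mid f,x^1,\dots,x^t]\le S_t.\tag{3}$$
Another induction shows that $S_t\le\mathbb E[\sup_{s\ge t}e^{-\phi_s/2}\mid f,x^1,\dots,x^t]$. Together with (2), this gives
$$S_t\ge e^{-\phi_t/2},\qquad\mathbb E[S_te^{\phi_t/2}]\le3\sqrt k.\tag{4}$$
In particular, $S_t$ is finite.

**Step 4: Concentration.** Let $\Psi_t:=-\log(S_t+e^{-\Lambda})$ and $\Delta_t:=\Psi_t-\Psi_{t-1}$. By (3), $\Delta_t\le1$ and $\mathbb E[e^{-\Delta_t}]\le1$. Clearly $\Psi_t\le\Lambda$. By (4) and Jensen's inequality, $\mathbb E[\Psi_0]\ge-\log(3\sqrt k+1)\ge-\Lambda$. Fact 7 therefore gives
$$\sum_{t=1}^{N'}\mathbb E[\Delta_t^2]\le3\,\mathbb E[\Psi_{N'}-\Psi_0]\le6\Lambda.$$

Fix $t\in(N,N']$ with $\mathbb E[\Delta_t^2]\le6\Lambda/(N'-N)$. Given $f$, the variable $\Psi_t$ is a symmetric function of $t$ i.i.d. rows. By the Efron–Stein inequality,
$$\mathbb E\,\mathrm{Var}[\Psi_t\mid f]\le t\,\mathbb E[\Delta_t^2]\le9\Lambda/\gamma.$$
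Put $\bar\Psi(f):=\mathbb E[\Psi_t\mid f]$, $\eta:=\alpha^2/64$ and $r:=3\sqrt{\Lambda/(\gamma\eta)}$. By Chebyshev's inequality, and Markov's inequality applied to (4), with probability at least $1-2\eta$ we have both
$$|\Psi_t-\bar\Psi(f)|\le r\qquad\text{and}\qquad S_te^{\phi_t/2}\le3\sqrt k/\eta.\tag{5}$$

**Step 5: Restricting the prior.** By (4), $\Psi_t\le\phi_t/2$. So (1) and (5) show that
$$\mathcal F':=\{f:\bar\Psi(f)\le\Lambda/2+r\}$$
has $\nu(\mathcal F')\ge\alpha/2-2\eta\ge\alpha/4$. Let $\nu'$ be $\nu$ conditioned on $\mathcal F'$.

Conditionally on $f\in\mathcal F'$, (5) fails with probability at most $8\eta/\alpha=\alpha/8$. When it holds and $m$ is large,
$$S_t\ge e^{-\Lambda/2-2r}-e^{-\Lambda}\ge\tfrac12e^{-\Lambda/2-2r},$$
and hence
$$\phi_t\le\lambda_1:=\Lambda+\log k+4r+2\log(6/\eta).$$
Since $\mu_{\nu'}^t\le(4/\alpha)\mu_\nu^t$, the restriction of $\mu^t_{\nu'}$ to $\{\phi_t\le\lambda_1\}$ is $(\lambda_1+\log(4/\alpha))$-spread. For large $m$,
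$$\lambda_1+\log(4/\alpha)\le(1+2\gamma)\log m+O_{\alpha,\gamma}(\sqrt{\log m})\le(1+3\gamma)\log m.$$
Deleting the last $t-N$ rows completes the proof. ∎

## 4 Lower Bounds

In this section we show that a spread prior at one sample size rules out the weak task at a proportionally smaller size. Let $\kappa(\beta):=2^\beta(1+2\beta)$, and set
$$\beta_\gamma:=\frac{\sqrt\gamma}{1-2\gamma},\qquad C_0:=\frac{(1+5\gamma)\,\kappa(\beta_\gamma)}{(1-2\gamma)(1-\sqrt\gamma)},\qquad C(\gamma):=(1+2\gamma)C_0.$$
Note that $C_0\ge1$, and that $C(\gamma)=1+O(\sqrt\gamma)$ as $\gamma\to0$.

**Proposition 10.** *Let $\gamma\in(0,1/2)$, $n\ge n_0(\alpha,\gamma)$, $k\le n^\gamma$ and $M\ge\log n$. If $\mu_\nu^N$ is $((1+3\gamma)M,\alpha/8)$-spread for some prior $\nu$, then*
$$\mathrm{Weak}^\alpha_n(\mathcal F)>\frac{N\log n}{C_0M}.$$

We prove two lemmas in Sections 4.1 and 4.2. Section 4.3 deduces Proposition 10 and the remaining results.

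### 4.1 A Lower Bound for Spread Priors

**Lemma 11.** *Suppose that $\mu_\nu^T$ is $(\lambda,\xi)$-spread and that $z:=k^2e^\lambda/n\le1$. If $\xi+\sqrt{3z}<\alpha$, then $\mathrm{Weak}_n^\alpha(\mathcal F)>T$.*

*Proof.* Draw $f\sim\nu$ and an independent uniform injection $\sigma$. It suffices to bound the average performance of an algorithm on $\mathcal D_{f,\sigma}$.

Let $\mu'\le\mu_\nu^T$ be $\lambda$-spread of mass $a\ge1-\xi$, and let $L'$ be its density with respect to the uniform measure. Define
$$Z(X):=\mathbb E_\sigma[L'(X_\sigma)],\qquad Z_j(X):=\mathbb E_\sigma[\mathbf 1\{j\in\mathrm{im}\,\sigma\}L'(X_\sigma)].$$
For the rest of the proof, $X$ is uniform on $\{0,1\}^{T\times n}$.

Let $\sigma,\tau$ be injections whose images intersect in $B$. Given $X_B$, the variables $L'(X_\sigma)$ and $L'(X_\tau)$ are independent. Each has a conditional mean that is at most $e^{\lambda|B|}$ and averages to $a$. Hence $\mathbb E[L'(X_\sigma)L'(X_\tau)]\le e^{\lambda|B|}$, and this expectation equals $a^2$ when $B=\emptyset$.

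For independent uniform $\sigma,\tau$ we have $\Pr[|B|=b]\le\binom kb(k/n)^b\le(k^2/n)^b/b!$. Consequently both $\mathrm{Var}[Z]$ and $\sum_j\mathbb E[Z_j^2]$ are at most
$$\mathbb E\big[|B|e^{\lambda|B|}\big]\le\sum_{b\ge1}\frac{bz^b}{b!}=ze^z\le3z.$$

Suppose a tester says "truncated" with probability $g(X)$. On truncated inputs it does so with average probability at most
$$\xi+\mathbb E[Zg]\le\xi+\mathbb E[g]+\sqrt{\mathrm{Var}[Z]}.$$
Its advantage is therefore at most $\xi+\sqrt{3z}$. An algorithm that outputs one variable lands in $\mathrm{im}\,\sigma$ with probability at most
$$\xi+\mathbb E[\max_jZ_j]\le\xi+\Big(\sum_j\mathbb E[Z_j^2]\Big)^{1/2}\le\xi+\sqrt{3z}.\qquad∎$$

### 4.2 A Sampling Lemma for Spread Distributions

**Lemma 12.** *Let $\mu$ be a $(\lambda,\xi)$-spread distribution on $\{0,1\}^{N\times k}$ with $\xi\le1/2$. Let $T\le N$, $\beta>0$ and $\delta\in(0,1)$, and put*
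$$\lambda':=\frac TN\,\kappa(\beta)\Big(\lambda+\log k+2\log\frac1\delta+3\Big)+\frac1\beta\log\frac k\delta.$$
*For each $T$-subset $J\subseteq[N]$, the marginal of $\mu$ on the rows in $J$ is $(\lambda',\xi_J)$-spread, where $\mathbb E_J[\xi_J]\le\xi+2\delta$ for uniform $J$.*

The same rows are kept in every column, and all $2^k$ sets of columns must be controlled at once. A natural approach is to expose the columns in order and charge each bit its conditional entropy deficit. No single order works, however. If the columns are uniform subject to having XOR zero, then $\lambda=(N/k)\log2$, yet the last column is always charged $N\log2$. We therefore average over orders, which may depend on the matrix itself.

Let $\mu$ be a distribution on $\{0,1\}^{N\times k}$. A *charging* assigns a real number $w_c(X)$ to each cell $c\in[N]\times[k]$ and each $X$ in the support of $\mu$. Call it *valid* if for every set $Q$ of cells and every $y\in\{0,1\}^Q$,
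$$\mathbb E_{X\sim\mu}\Big[\mathbf 1\{X_Q=y\}\exp\Big(-\sum_{c\in Q}w_c(X)\Big)\Big]\le2^{-|Q|}.\tag{6}$$
By convexity of the exponential, an average of valid chargings is valid. With $\psi(w):=(e^{\beta w}-1)/\beta$, define the *load* of column $i$ by
$$\ell_i(w,X):=\sum_{t=1}^N\psi(w_{t,i}(X)).$$

**Lemma 13.** *A $\lambda$-spread probability distribution $\mu$ has a valid charging $w$ such that, with probability at least $1-\delta$ over $X\sim\mu$,*
$$\max_i\ell_i(w,X)\le\kappa(\beta)\big(\lambda+\log k+2\log(1/\delta)+2\big).$$

*Proof.* Write $\kappa=\kappa(\beta)$.

**Step 1: Chargings from orders.** A *rule* $\pi$ assigns to each $X$ an ordering $\pi_1,\dots,\pi_k$ of the columns. Given a rule, expose $X\sim\mu$ as follows. Reveal $\pi_1$, then the bits of column $\pi_1$ from top to bottom, then $\pi_2$, and so on.

Let $s_j$ be the conditional probability of the revealed value of $\pi_j$, given everything revealed earlier. Let $q_c$ be the corresponding conditional probability for the bit in cell $c$. Set $w^\pi_c:=\log(2q_c)$.

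To see that $w^\pi$ is valid, run this process with the same conditional laws, but force each bit in $Q$ to agree with $y$. Abort if a forced value has conditional probability zero. The modified process produces each $X$ in the support of $\mu$ with $X_Q=y$ with probability $\mu(X)/\prod_{c\in Q}q_c$. These probabilities sum to at most one, which is (6).

**Step 2: Loads of prefixes.** Let $B_j:=\{\pi_1,\dots,\pi_j\}$ and $Q_j:=[N]\times B_j$. The transcript of the first $j$ columns has probability $\prod_{l\le j}s_l\prod_{c\in Q_j}q_c$. It fixes the contents of $j$ specified columns, so this probability is at most $e^{\lambda j}2^{-Nj}$. That is,
$$\sum_{c\in Q_j}w^\pi_c+\sum_{l\le j}\log s_l\le\lambda j.\tag{7}$$

We claim that
$$V_j:=\prod_{l\le j}(ks_l)^{-1/2}\prod_{c\in Q_j}\exp\Big(\frac{\psi(w_c^\pi)}{2\kappa}-\frac{w_c^\pi}2\Big)$$
is a supermartingale. By Cauchy–Schwarz, the factor for an index has conditional mean at most one.

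Now consider a bit whose two values have conditional probabilities $r/2$ and $1-r/2$. Its factor has conditional mean $\frac12(h(r)+h(2-r))$, where
$$h(r):=\sqrt r\,\exp\Big(\frac{r^\beta-1}{2\beta\kappa}\Big).$$
With $v:=r^\beta/\kappa$, direct differentiation gives
$$\frac{4r^2h''(r)}{h(r)}=v^2+2\beta v-1.$$
For $0<r\le2$ we have $v\le1/(1+2\beta)$, so the right side is nonpositive. Thus $h$ is concave on $[0,2]$, and the conditional mean is at most $h(1)=1$. This proves the claim.

Let $Y:=\max_{0\le j\le k}\log V_j\ge0$. By Ville's inequality, $\Pr[Y>u]\le e^{-u}$ for all $u\ge0$. By (7) and the definition of $V_j$,
$$\sum_{i\in B_j}\ell_i(w^\pi,X)\le j\kappa(\lambda+\log k+2Y)\qquad\text{for all }j\in[k].\tag{8}$$

**Step 3: Balancing the loads.** Put $u:=\log(1/\delta)$ and $K:=\kappa(\lambda+\log k+2u)$. Consider the following game. We choose a rule $\pi$. An adversary chooses, for every $X$, a vector $p(X)\in\mathbb R_{\ge0}^k$ with $\sum_ip_i(X)\le1$. We pay
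$$\mathbb E_X\sum_ip_i(X)\big(\ell_i(w^\pi,X)-K\big).$$

Given $p$, let $\pi$ sort the columns by decreasing $p_i(X)$. Then $p(X)=\sum_ja_j\mathbf 1_{B_j}$ with $a_j\ge0$ and $\sum_jja_j\le1$. By (8), we pay at most $2\kappa\,\mathbb E[(Y-u)_+]\le2\kappa\delta$.

There are finitely many rules. By the minimax theorem, some distribution over rules pays at most $2\kappa\delta$ against every $p$. Let $w$ be the average of $w^\pi$ under this distribution. It is valid, and since $\psi$ is convex, its loads are at most the average loads.

Finally, let $p(X)$ select a column of maximum load under $w$ if that load exceeds $K$, and let $p(X)=0$ otherwise. We obtain
$$\mathbb E\big[(\max_i\ell_i(w,X)-K)_+\big]\le2\kappa\delta.$$
By Markov's inequality, the maximum load exceeds $K+2\kappa$ with probability at most $\delta$. ∎

*Proof of Lemma 12.* Normalize the spread part of $\mu$ to a probability distribution $\bar\mu$. It is $(\lambda+1)$-spread, and $\mu\ge(1-\xi)\bar\mu$. Let $w$ be the charging that Lemma 13 gives for $\bar\mu$. With probability at least $1-\delta$, all its loads are at most
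$$K':=\kappa(\beta)\big(\lambda+\log k+2\log(1/\delta)+3\big).$$
For such an $X$ and each column $i$, Maclaurin's inequality gives
$$\mathbb E_J\exp\Big(\beta\sum_{t\in J}w_{t,i}(X)\Big)\le\Big(1+\frac{\beta\,\ell_i(w,X)}N\Big)^T\le e^{\beta K'T/N}.$$
By Markov's inequality, $\Pr_J[\sum_{t\in J}w_{t,i}(X)>\lambda']\le\delta/k$.

Let $G_J$ be the set of $X$ for which $\sum_{t\in J}w_{t,i}(X)\le\lambda'$ holds for all $i$. A union bound gives $\mathbb E_J[\bar\mu(G_J)]\ge1-2\delta$. Applying (6) with $Q=J\times A$,
$$\bar\mu\{X\in G_J:X_{J\times A}=y\}\le e^{\lambda'|A|}\,2^{-T|A|}$$
for all $A$ and $y$. So the restriction of $(1-\xi)\bar\mu$ to $G_J$ has a $\lambda'$-spread marginal on the rows in $J$. Its average mass is at least $1-\xi-2\delta$. ∎

### 4.3 Completing the Proofs

*Proof of Proposition 10.* Let $T:=\lfloor N\log n/(C_0M)\rfloor\le N$. Apply Lemma 12 with $\lambda=(1+3\gamma)M$, $\beta=\beta_\gamma$ and $\delta=\alpha/8$. Any $T$ rows of $\mu_\nu^N$ have law $\mu_\nu^T$, so $\mu_\nu^T$ is $(\lambda',3\alpha/8)$-spread.

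Since $\log k\le\gamma\log n\le\gamma M$,
$$\lambda'\le\Big[\frac{1+4\gamma}{1+5\gamma}(1-\sqrt\gamma)+\sqrt\gamma\Big](1-2\gamma)\log n+O_{\alpha,\gamma}(1).$$
The bracket is a constant less than $1$. Hence $k^2e^{\lambda'}/n\to0$ at a rate depending only on $\alpha$ and $\gamma$. For large $n$, Lemma 11 gives $\mathrm{Weak}_n^\alpha(\mathcal F)\ge T+1$. ∎

*Proof of Theorem 1.* Let $T:=\mathrm{Weak}_n^\alpha(\mathcal F)$. Every distribution on $T$ rows is $(T\log2)$-spread, so Lemma 11 shows that $T\ge3/\gamma$ for large $n$.

Put $N:=\lceil C_0T\log m/\log n\rceil$, and suppose that $\mathrm{Strong}_m^\alpha(\mathcal F)>\lceil(1+\gamma)N\rceil$. Proposition 9 then provides a prior to which Proposition 10 applies with $M=\log m$. This gives $T>N\log n/(C_0\log m)\ge T$, a contradiction. Therefore
$$\mathrm{Strong}_m^\alpha(\mathcal F)\le(1+\gamma)C_0T\,\frac{\log m}{\log n}+3\le C(\gamma)\,T\,\frac{\log m}{\log n}.\qquad∎$$

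*Proof of the lower bound in Theorem 3.* Fix $n$ and $f$, and let $N\to\infty$. By the law of large numbers for each of the finitely many sets $A$, we have $\phi/N\to\rho(f)$ in probability under $P_f^{\otimes N}$. So for large $N$, this distribution is $((1+3\gamma)\rho(f)N,\alpha/8)$-spread and $\rho(f)N\ge\log n$. Apply Proposition 10 with $M=\rho(f)N$. ∎

*Proof of Corollary 4.* The translates of a set $A$ under the group cover all coordinates equally often, and they have equal entropies. Shearer's inequality therefore gives $H(x_A)\ge(|A|/k)H(x)$. It follows that $\rho(f)=\frac1k\log(1/\mathrm{vol}(f))$, and Theorem 3 gives the first claim.

For the second, let $T:=\lceil(1+\zeta)T^*\rceil$, $\delta:=1/\log n$ and $\beta:=\sqrt{\log(k/\delta)/\log n}=o(1)$. As above, $P_f^{\otimes N}$ is $((1+\delta)\rho(f)N,\delta)$-spread for all large $N$. Taking $N$ large in Lemma 12 shows that $P_f^{\otimes T}$ is $(\lambda',3\delta)$-spread with $\lambda'=(1+\zeta+o(1))\log n$.

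Discard the exceptional mass, which is at most $3\delta$. A fixed copy of $f$ sharing $b$ variables with the true copy is then satisfied by all samples with probability at most
$$e^{\lambda'b}\,\mathrm{vol}(f)^T\le e^{\lambda'b}\,n^{-(1+\zeta)k}.$$
There are at most $2^kk^bn^{k-b}$ such copies, so together they contribute at most $n^{-\zeta(k-b)+o(k)}$. The sum over $b<(1-\zeta)k$ is $o(1)$. ∎

*Proof of Proposition 5.* With $T$ samples, put $p:=2^{-T}$ and let $W$ count the all-ones columns. Then $W\sim\mathrm{Bin}(n,p)$ under $\mathcal U_n$, and $W\sim k+\mathrm{Bin}(n-k,p)$ under truncation.

For $T\ge1$ the two means differ by at least $k/2$, and both variances are at most $np$. Thresholding at the midpoint errs with probability at most $16np/k^2$. This is at most $1/100$ once $2^T\ge1600n/k^2$.

For the lower bound, place the conjunction on a uniformly random $k$-set. Given the samples, this set is a uniform $k$-subset of the all-ones columns. Any output is therefore relevant with probability at most
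$$\mathbb E\Big[\frac kW\Big]\le k\,\mathbb E\Big[\frac1{1+\mathrm{Bin}(n-k,p)}\Big]\le\frac{k2^T}{n-k+1}.$$
Success probability $99/100$ forces $T\ge\log_2(n/k)-O(1)$. ∎
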